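# The Limits of Contracts on Total Profit in Multistage Risk-Averse Bargaining

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Gutjahr, Kovacevic and Wozabal (2023) show that players with distortion functionals can implement their bargaining solution by exchanging options on the total profit of a project. We ask how much of this survives when the project runs for $T$ periods and the same functionals are applied recursively, as is common in multistage stochastic programming. **Methodology/results:** We assume independent, identically distributed profits with finitely many values, and strictly monotone players who are not risk neutral. Except in degenerate cases, efficient risk sharing then gains an amount linear in $T$ over the best affine contract. We bound the gain from an arbitrary contract on total profit, with no restriction on monotonicity, leverage or the number of options. If profits are integers and one player values a period's profit strictly more than all others, this gain tends to zero exponentially fast. With ties it is $c\sqrt T+o(\sqrt T)$ for an explicit $c\ge0$, and one call option attains the leading term. For any finite set of real profits, we identify the long-run value per period with a one-period problem over additive contracts. **Managerial implications:** In this model with integer profits, contracting on total profit can reduce the value of an $n$-player project to nearly $1/n$ of the efficient value, and this factor is sharp. Retaining a fixed fraction of the gain from risk sharing through scheduled profit reports requires a number of reports proportional to $T$.

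**Key words:** stochastic bargaining games; nested risk measures; affine contracts; options; coupling

---

## 1. Introduction

Risk-averse partners in a project must agree in advance on how to divide its random profit. Gutjahr et al. (2023), henceforth GKW, solve this problem for players with coherent acceptability functionals. Their solution maximizes the sum of acceptabilities and divides it in proportion to the players' outside options. For distortion functionals, they implement it by call and put options on the total profit $M$, and they argue that affine rules are optimal only in degenerate cases. They also note that their bargaining approach covers multistage problems.

In multistage problems, it is common to obtain time-consistent preferences by nesting a one-period functional (Epstein and Schneider 2003, Ruszczyński and Shapiro 2006). Nested distortion functionals are coherent, so the bargaining solution of GKW applies to them. In general, they are not distortion functionals of $M$, so the option representation does not apply. One may still hope that a sufficiently rich basket of options on $M$ is nearly efficient.

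We show that this hope fails in the simplest multistage model, with independent and identically distributed (i.i.d.) integer profits. Unless there is a tie, the advantage of all contracts on $M$ over affine contracts tends to zero, even without dividing by the horizon. The advantage of the efficient contract typically grows linearly.

One-period optimality of option-like layers is due to Jouini et al. (2008) and Ludkovski and Young (2009), among others. Dynamic risk sharing has been reduced to stagewise problems by Barrieu and El Karoui (2007), Philpott et al. (2016) and, most recently, Tam et al. (2026), who treat dynamic distortion risk measures. These papers allow shares to depend on the whole history. Strzalecki and Werner (2011) study when efficient allocations under ambiguity are measurable with respect to aggregate wealth or comonotone with it, so the qualitative possibility of failure is known. We are not aware of earlier work that determines the long-run value of unrestricted contracts on the aggregate.

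The closest idea comes from moral hazard. Holmström and Milgrom (1987) show how an agent's ability to adjust the distribution of output over time leads to linear contracts. Hellwig and Schmidt (2002) study the difference between linearity in outcome counts and linearity in aggregate profit. See Zuo (2026) for a recent robustness argument for linearity. Our model has no hidden action, but the worst-case measure of each player acts as such a controller. The main difficulty is that an unrestricted contract can place enormous payments on exponentially unlikely totals. Approximate agreement between the players' worst-case distributions therefore does not by itself give a bound.

Our contributions are the following. All assume i.i.d. profits with finite support and nested distortion functionals that are strictly monotone and not risk neutral.

1. For integer profits, the gain of arbitrary contracts on $M$ over affine contracts is exponentially small when a single player values a period's profit most. With ties, we find the exact coefficient of $\sqrt T$ (Theorem 1).
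2. For real profits, additive contracts are optimal among contracts on $M$ up to $O(\sqrt T\log T)$ (Theorem 2). Hence contracts on $M$ are either efficient at every horizon or lose an amount linear in $T$.
3. The fraction of the efficient value that contracts on $M$ can guarantee to $n$ players is exactly $1/n$. For integer profits, $o(T)$ scheduled interim reports recover only an amount $o(T)$ of the loss (Corollaries 1 and 2).

Section 2 describes the model, and Section 3 states the results. Section 4 illustrates them with the two households considered by GKW, and Section 5 concludes. The appendix contains the proofs.

## 2. The Multistage Bargaining Problem

### 2.1. Setting

There are $n\ge2$ players. The project earns i.i.d. profits $\xi_1,\dots,\xi_T$ with distribution $P$ and mean $\mu$, and $M=\xi_1+\dots+\xi_T$. We omit management decisions, since the obstruction appears without them. The support $\Xi$ of $P$ is finite. After subtracting a constant, its smallest element is $0$ and its largest is $d>0$.

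The additive group $\Gamma\subset\mathbb R$ generated by $\Xi$ is isomorphic to $\mathbb Z^k$ for some $k\ge1$. The case $k=1$ means that profits are multiples of a monetary unit. We then choose the unit so that $\Gamma=\mathbb Z$ and speak of *integer profits*.

Player $i$ evaluates one period by a distortion functional $\mathcal A_i=\int_0^1\mathrm{AVaR}_\alpha\,dm_i(\alpha)$. Here $\mathrm{AVaR}_\alpha$ is the average of the lowest $\alpha$-fraction of outcomes and $m_i$ is a probability measure. Let $h_i(p)$ be the acceptability of a unit payment received with probability $p$. The function $h_i$ is convex, and

$$\mathcal A_i(\varphi(\xi))=\min_{q\in\mathcal Z_i}\mathbb E_q\varphi(\xi),\qquad \mathcal Z_i=\{q:\ q(E)\ge h_i(P(E))\text{ for all }E\subseteq\Xi\},$$

where $q$ ranges over distributions on $\Xi$. For nondecreasing $\varphi$, the minimum is attained by the distribution $q_i\in\mathcal Z_i$ defined by

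$$q_i(\xi\ge x)=h_i(P(\xi\ge x)).$$

These facts are standard (Föllmer and Schied 2004, Chapter 4). We impose the following assumption throughout.

**Assumption 1.** *For every player, $0<h_i(p)<p$ for $0<p<1$.*

Thus players are strictly monotone and not risk neutral. Every proper mixture of the expectation and an $\mathrm{AVaR}_\alpha$ with $0<\alpha<1$ qualifies. The assumption implies that $P$ is an interior point of each $\mathcal Z_i$ within the probability simplex, and that all elements of $\mathcal Z_i$ have full support.

**Definition 1.** A law $Q$ of $(\xi_1,\dots,\xi_T)$ is *admissible* for player $i$ if, after every history, the conditional distribution of the next profit lies in $\mathcal Z_i$. The *nested functional* $\mathcal A_i^T$ is obtained by applying $\mathcal A_i$ backwards, one period at a time. Equivalently, $\mathcal A_i^T(L)$ is the minimum of $\mathbb E_QL$ over the admissible laws $Q$.

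### 2.2. Contracts and Benchmarks

**Definition 2.** A *terminal contract* consists of functions $f_i:\Gamma\to\mathbb R$ with $\sum_if_i(y)=y$. Player $i$ receives $f_i(M)$. The contract is *affine* or *monotone* if all $f_i$ are affine or nondecreasing, respectively. It is *additive* if $f_i(y+y')=f_i(y)+f_i(y')$ for all $i$ and all $y,y'\in\Gamma$.

Every exchange of options on $M$ with side payments is a terminal contract. We study

$$V_T=\max\Big\{\sum_i\mathcal A_i^T(f_i(M)):\ f\text{ is a terminal contract}\Big\},$$

which is the value of a bounded linear program. We compare it with three one-period quantities. With $a_i=\mathcal A_i(\xi)<\mu$, let

$$a=\max_ia_i,\qquad a_*=\max_{f\text{ additive}}\sum_i\mathcal A_i(f_i(\xi)),\qquad z=\int_0^d\max_ih_i(P(\xi>y))\,dy.$$

**Proposition 1.**

1. *The largest total acceptability over all allocations of $M$, including path-dependent ones, is $zT$. It is attained by exchanging options on each period's profit.*
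2. *The largest total acceptability of an affine contract is $aT$.*
3. *We have $aT\le a_*T\le V_T\le zT\le naT$. For integer profits, $a_*=a$.*

Part 1 is an instance of the known stagewise reduction mentioned above.

If the players' outside options have acceptabilities $v_i>0$ with $\sum_iv_i\le zT$, the solution of GKW (their Theorem 1) gives player $i$ the fraction $v_i/\sum_jv_j$ of $zT$. Terminal contracts allow side payments, so the same rule can be applied to $V_T$, provided that $\sum_iv_i\le V_T$. Every player then retains the fraction $V_T/(zT)$ of her efficient acceptability. If $\sum_iv_i>V_T$, no terminal contract is acceptable to all players.

## 3. The Value of Contracts on Total Profit

### 3.1. Main Results

For monotone contracts, an elementary argument gives an explicit bound.

**Proposition 2.** *Every monotone terminal contract has total acceptability at most $aT+d\sqrt{\pi T/8}$.*

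This does not bound $V_T$. Indeed, Section 4 gives an example in which non-monotone contracts beat $aT$ by an amount linear in $T$. Our main theorem shows that this cannot happen for integer profits.

Let $I=\{i:a_i=a\}$ and let $\sigma_i$ be the standard deviation of $q_i$. Write $\sigma_{\max}$ and $\sigma_{\min}$ for the largest and smallest $\sigma_i$ with $i\in I$.

**Theorem 1.** *Let profits be integers.*

1. *If $I$ has one element, there are constants $C,\kappa>0$, independent of $T$, such that*
$$aT\le V_T\le aT+Ce^{-\kappa T}.$$
*If moreover $I=\{1\}$ and $q_j(d)>q_1(d)$ for some $j$, then $V_T-aT\ge q_j(d)^T-q_1(d)^T$, so the decay is no faster than exponential.*
2. *For any $I$, as $T\to\infty$,*
$$V_T=aT+(\sigma_{\max}-\sigma_{\min})\sqrt{\frac{T}{2\pi}}+o(\sqrt T).$$
*A contract with at most one call option, struck at $aT$, attains this expansion.*

In the first case, one player buys the project for a fixed price, and no function of total profit improves on this by more than an exponentially small amount. This holds however large the gain $(z-a)T$ from efficient risk sharing may be.

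For general supports, the total can reveal arithmetic information about its summands. The next theorem says that, to first order, only additive contracts can use this information.

**Theorem 2.** *For every finite support $\Xi\subset\mathbb R$, there is a constant $C$, independent of $T\ge2$, such that*

$$a_*T\le V_T\le a_*T+C\sqrt T\log T.$$

*In particular, either $a_*=z$ and terminal contracts are efficient for every $T$, or $a_*<z$ and they lose $(z-a_*)T+o(T)$.*

The proofs have two parts. First, each player has an admissible law that steers the total profit toward a common distribution with a low mean, up to a small probability of failure. Second, the conditional expected payments of an optimal contract cannot be too large at states toward which all players can steer. The second fact makes the failure probabilities harmless without any assumed bound on payments.

**Remark 1.** These results are consistent with Theorems 4 and 5 of GKW, which assume distortion functionals of total profit. They do show that the comonotonicity of optimal allocations asserted in their Theorem 3(5), understood as shares that increase with $M$, needs a hypothesis beyond coherence, such as law invariance. For integer profits, $z>a$ and large $T$, no optimal allocation in our model is a function of $M$ at all.

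### 3.2. Consequences for Bargaining

**Corollary 1.** *In every instance, $V_T/(zT)\ge1/n$. For every $n\ge2$ and $\eta>0$, there is an instance with $n+1$ integer profit levels, in which each $m_i$ has at most three atoms, such that $V_T/(zT)\le1/n+\eta$ for all large $T$.*

The restriction can also prevent agreement. Suppose that profits are integers and $\sum_iv_i=\theta T$ with $a<\theta<z$. Cooperation creates the surplus $(z-\theta)T$, but by Theorem 1 no terminal contract is acceptable to everyone once $T$ is large.

A natural remedy is to let shares depend on interim reports.

**Corollary 2.** *Fix dates $0=t_0<t_1<\dots<t_J=T$, and let shares be arbitrary functions of the cumulative profits at these dates. The largest total acceptability is $\sum_jV_{t_j-t_{j-1}}$. For integer profits, it is at most $aT+C\sqrt{JT}$, and at most $aT+CJ$ if $|I|=1$. The constant $C$ does not depend on $T$ or on the dates.*

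Thus, for integer profits with $z>a$, any fixed positive fraction of the gain $(z-a)T$ requires a number of reports proportional to $T$.

## 4. An Example: Two Households

The solar roof example of GKW involves a couple and a family with preferences

$$\mathcal A_c=0.6\,\mathbb E+0.4\,\mathrm{AVaR}_{0.1},\qquad \mathcal A_f=0.7\,\mathbb E+0.3\,\mathrm{AVaR}_{0.05}.$$

We apply these functionals period by period to stylized profits.

**No tie.** Let profit be $0$, $1$ or $2$ with probabilities $0.05$, $0.05$ and $0.9$. The households value the two units of profit as follows.

| | First unit | Second unit | $a_i$ |
|---|---|---|---|
| Couple | 0.770 | 0.540 | 1.310 |
| Family | 0.665 | 0.630 | 1.295 |

Giving each period's first unit to the couple and its second unit to the family yields $1.40\,T$. By Theorem 1,

$$0.63^T-0.54^T\le V_T-1.31\,T\le Ce^{-\kappa T}.$$

**A tie.** Change the probabilities to $3/70$, $4/70$ and $63/70$. Then $a_c=a_f=47/35$, and again $z-a=0.09$. Since $\sigma_c\approx0.787$ and $\sigma_f\approx0.894$, terminal contracts gain asymptotically about $0.043\sqrt T$, compared with the efficient gain of $0.09\,T$.

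**Incommensurable profits.** In the first example, replace the profit level $2$ by $\sqrt2$. Now $M$ determines how often each level occurred. Every function on $\Xi$ that vanishes at $0$ extends additively to $\Gamma$, so $V_T=zT$ with $z>a$. The integrality assumption in Theorem 1 therefore cannot be dropped. By Proposition 2, monotone contracts still lose an amount linear in $T$.

## 5. Conclusions

With nested distortion functionals and i.i.d. integer profits, the option representation of GKW remains efficient when options are written on each period's profit. Options on total profit, however numerous, have the same long-run value per period as an affine contract. For negotiators in this setting, frequent reporting matters more than a sophisticated terminal payoff.

The constants in Theorems 1 and 2 depend on the instance, and we have not estimated them for practical horizons. Continuous or dependent profits, and reporting dates that react to the history, are left for further research.

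## Appendix A: Proofs

The positive constants $c$ and $C$ depend only on $P$ and the players, and may change from line to line. In A.2–A.5, $T$ is sufficiently large. Smaller horizons are absorbed into the constants of the theorems.

We write $q^{*\ell}$ for the $\ell$-fold convolution of $q$ and $\delta_y$ for a point mass. Since $a_i\le a<\mu$, the segment from $q_i$ to $P$ contains a distribution $\bar q_i\in\mathcal Z_i$ with mean $a$. It equals $q_i$ if $i\in I$, and it is an interior point of $\mathcal Z_i$ otherwise.

### A.1. Proofs of Propositions 1 and 2

Backward induction gives

$$\mathcal A_i^T\Big(\sum_t\varphi(\xi_t)\Big)=T\mathcal A_i(\varphi(\xi))\quad\text{for every }\varphi, \tag{1}$$

$$\mathcal A_i^T(f(M))=\int f\,dq_i^{*T}\quad\text{for nondecreasing }f. \tag{2}$$

For (2), note that every continuation value is nondecreasing in the current profit, so $q_i$ is a minimizer at every stage.

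*Proof of Proposition 1.* The function $h=\max_ih_i$ is a convex distortion. The distribution with $q(\xi\ge x)=h(P(\xi\ge x))$ therefore satisfies $q(E)\ge h(P(E))$ for all $E$, and lies in every $\mathcal Z_i$. Its mean is $z$. Evaluating all shares under i.i.d. draws from $q$ bounds the total acceptability by $zT$.

Conversely, assign each $y\in[0,d]$ to the first player who maximizes $h_i(P(\xi>y))$. Let $\varphi_i(x)$ be the length of the part of $[0,x]$ assigned to $i$. These functions are nondecreasing option baskets that sum to the identity, and $\sum_i\mathbb E_{q_i}\varphi_i(\xi)=z$. Part 1 follows from (1).

Evaluating each affine share under i.i.d. draws from $\bar q_i$ gives the upper bound $aT$. It is attained by giving $M$ to a player in $I$, which is also an additive contract. Part 3 now follows from (1), from $z\le\sum_ia_i$, and from the linearity of additive functions on $\mathbb Z$. ∎

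*Proof of Proposition 2.* Extend the contract from the support of $M$ to a monotone contract on $\mathbb R$, using linear interpolation and slope $1/n$ outside $[0,dT]$. By Hoeffding's inequality, every $q_i^{*T}$ is stochastically dominated by $aT+Y$, where $\mathbb P(Y>y)=\exp(-2y^2/(Td^2))$ for $y\ge0$. By (2), the total acceptability is at most

$$\sum_i\mathbb Ef_i(aT+Y)=aT+\mathbb EY=aT+d\sqrt{\pi T/8}.\qquad∎$$

### A.2. A Bound on the Payments of an Optimal Contract

Identify $\Gamma$ with $\mathbb Z^k$, and let $\psi:\mathbb R^k\to\mathbb R$ be the linear map that converts a vector into money. Then $\Xi$ contains $0$ and generates $\mathbb Z^k$. Cumulative profit is a walk $S_t\in\mathbb Z^k$, and a contract satisfies $\sum_if_i=\psi$.

Let $K_i\subset\mathbb R^k$ be the set of mean vectors of the elements of $\mathcal Z_i$, and let $K=\bigcap_iK_i$. This compact convex set contains a ball around the mean vector $m_P$ of $P$. Additive shares are linear forms on $\mathbb R^k$, and player $i$ values such a form by its minimum on $K_i$. When convex sets have a common interior point, the support function of their intersection is the attained infimal convolution of their support functions (Rockafellar 1970, Corollary 16.4.1). Hence

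$$a_*=\min_{m\in K}\psi(m). \tag{3}$$

For integer profits, $\psi$ is the identity and $[a,\mu]\subseteq K$.

Fix an optimal terminal contract $f$. For a state $(t,s)$, define the conditional mean and the conditional acceptability of player $i$ by

$$p_i(t,s)=\mathbb E_Pf_i(s+S_{T-t}),\qquad w_i(t,s)=\mathcal A_i^{T-t}\big(f_i(s+S_{T-t})\big).$$

Let $r_i=p_i-w_i\ge0$ be her risk premium, and put $\rho=dT+\sum_ir_i$. Since $V_T\ge0$,

$$\sum_ip_i(t,s)=\psi(s)+\mu(T-t),\qquad \rho(0,0)\le2dT. \tag{4}$$

By the backward recursion, $w_i(t,S_t)$ is a submartingale under every law admissible for $i$.

We use the following bound from the method of types (Cover and Thomas 2006, Theorem 11.1.4). If $\nu$ is the empirical distribution of some $\ell$ outcomes, then $\ell$ independent draws from $q$ have empirical distribution $\nu$ with probability at least

$$(\ell+1)^{-|\Xi|}\exp(-\ell\,\mathrm{KL}(\nu\|q)). \tag{5}$$

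For $q$ of full support, $\mathrm{KL}(\nu\|q)\le\sum_x(\nu(x)-q(x))^2/q(x)$.

**Lemma 1.** *There are $\gamma_0>0$ and an integer $\ell_0\ge\max\{2,2\sqrt k/\gamma_0\}$ with the following property. If $\ell\ge\ell_0$, $y\in\mathbb Z^k$ and $D=\operatorname{dist}(y,\ell K)\le\gamma_0\ell$, then each $\mathcal Z_i$ contains a $q$ with*

$$q^{*\ell}(y)\ge\ell^{-C}e^{-CD^2/\ell}.$$

*Proof.* Choose $q\in\mathcal Z_i$ whose mean $m$ satisfies $|y-\ell m|=D$. Round the numbers $\ell q(x)$ to integers $n_x$ with sum $\ell$. Then $y-\sum_xn_xx$ is an integer vector of length at most $C(1+D)$.

Every unit vector of $\mathbb Z^k$ can be written as $\sum_xe_xx$ with integers $e_x$. Since $0\in\Xi$, we can also arrange that $\sum_xe_x=0$. Adding multiples of these coefficient vectors yields integers $n_x$ with

$$\sum_xn_x=\ell,\qquad\sum_xn_xx=y,\qquad|n_x-\ell q(x)|\le C(1+D).$$

By compactness, $q(x)\ge c$ throughout $\mathcal Z_i$. Thus the $n_x$ are nonnegative if $\gamma_0$ is small and $\ell_0$ is large. Apply (5) with $\nu(x)=n_x/\ell$. ∎

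**Lemma 2.** *There is an $\varepsilon\in(0,1)$ with the following property. Let $1\le\ell\le T-t$ and $\ell\le\max\{\varepsilon(T-t),2\ell_0\}$. If $y$ is a sum of $\ell$ elements of $\Xi$, then*

$$|p_i(t+\ell,s+y)-p_i(t,s)|\le T^C\rho(t,s).$$

*Proof.* Write $H=T-t$, $\rho=\rho(t,s)$ and $F_j=f_j(s+S_H)-p_j(t,s)$. If a law $Q$ on $H$ periods is admissible for all players, then $\mathbb E_QF_j\ge-r_j(t,s)$ for all $j$. Also $\sum_jF_j\le dT$. Consequently,

$$|\mathbb E_QF_i|\le\rho. \tag{6}$$

Choose $\eta>0$ such that every distribution within a factor $e^{\pm2\eta}$ of $P$ lies in all the $\mathcal Z_j$. Let $q$ be within a factor $e^{\pm\eta}$ of $P$, and let $Q$ be its product law. Reweight $Q$ by

$$W=1+(e^\eta-1)\mathbf 1_{\{F_i>0\}}$$

and normalize. Each transition probability is multiplied by a ratio of two conditional expectations of $W$, which lies in $[e^{-\eta},e^\eta]$. The new law is thus admissible for all players, and (6) gives $\mathbb E_Q[WF_i]\le e^\eta\rho$. Together with (6) for $Q$, this yields $(e^\eta-1)\mathbb E_QF_i^+\le(e^\eta+1)\rho$. Since $|F_i|=2F_i^+-F_i$,

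$$\int|f_i(s+\cdot)-p_i(t,s)|\,dq^{*H}\le C\rho. \tag{7}$$

It now suffices to find such a $q$ with $q^{*H}\ge T^{-C}\,\delta_y*P^{*(H-\ell)}$. If $\ell\le2\ell_0$, take $q=P$. Otherwise, let $\nu$ be the empirical distribution of $\ell$ outcomes with sum $y$, and take

$$q=(1-\ell/H)P+(\ell/H)\nu.$$

This is within a factor $e^{\pm\eta}$ of $P$ if $\varepsilon$ is small. The binomial distribution with parameters $H$ and $\ell/H$ has mode $\ell$, so

$$q^{*H}\ge(H+1)^{-1}\,\nu^{*\ell}*P^{*(H-\ell)}.$$

Finally, $\nu^{*\ell}(y)\ge(\ell+1)^{-|\Xi|}$ by (5). ∎

**Lemma 3.** *Let $\gamma_1=\varepsilon\gamma_0/2$ and $0\le b\le\gamma_1T$. Suppose that $s$ is a sum of $t\le T$ elements of $\Xi$, and that $t\le\varepsilon T$ or $\operatorname{dist}(s,tK)\le b$. Then*

$$|p_i(t,s)-p_i(0,0)|\le\exp(C\log^2T+Cb^2/T).$$

*Proof.* For $t\le\varepsilon T$, use Lemma 2 and (4).

Otherwise, partition $[0,t]$ as follows, starting from $t_0=0$. Put $\Lambda_j=\max\{\varepsilon(T-t_j),2\ell_0\}$. If $t-t_j\le\Lambda_j$, finish with $t_{j+1}=t$. If not, set $t_{j+1}=t_j+\lfloor\Lambda_j/2\rfloor$, which leaves more than $\ell_0$ periods before $t$. All lengths $\ell_j=t_{j+1}-t_j$ lie in $[\ell_0,\Lambda_j]$. Each step except the last multiplies $T-t_j$ by at most $1-\varepsilon/4$, so there are $O(\log T)$ steps.

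Let $s_j=\lfloor t_js/t\rfloor$ coordinatewise, and let $y_j=s_{j+1}-s_j$. Since $t>\varepsilon T$,

$$D_j:=\operatorname{dist}(y_j,\ell_jK)\le\ell_jb/t+\sqrt k\le\gamma_0\ell_j,\qquad\sum_jD_j^2/\ell_j\le Cb^2/T+C\log T.$$

Write $\rho_j=\rho(t_j,s_j)$. For player $i$, take the distribution $q$ that Lemma 1 provides for $\ell_j$ and $y_j$. The submartingale property, Lemma 2 and $r_i\ge0$ give

$$\begin{aligned}w_i(t_j,s_j)&\le\mathbb E_q\big[(p_i-r_i)(t_{j+1},s_j+S_{\ell_j})\big]\\&\le p_i(t_j,s_j)+T^C\rho_j-q^{*\ell_j}(y_j)\,r_i(t_{j+1},s_{j+1}).\end{aligned}$$

Rearranging and summing over players yields

$$\rho_{j+1}\le T^Ce^{CD_j^2/\ell_j}\rho_j.$$

Hence every $\rho_j$ is at most $\exp(C\log^2T+Cb^2/T)$. By Lemma 1, each $y_j$ is a sum of $\ell_j$ elements of $\Xi$. Adding the bounds of Lemma 2 along the states $(t_j,s_j)$ proves the claim. ∎

### A.3. Couplings

Call a state $(t,s)$ *$b$-safe* if $t<\varepsilon T/2$ or $\operatorname{dist}(s,tK)\le b$.

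**Lemma 4.** *Let $0\le b\le\gamma_1T/2$. Let $S^1,\dots,S^n$ be walks on one probability space such that the law of $S^i$ is admissible for player $i$. Let $\tau_i\le T$ be a stopping time of $S^i$. Denote by $G$ the event that each $S^i$ visits only $b$-safe states up to and including time $\tau_i$, and that all pairs $(\tau_i,S^i_{\tau_i})$ coincide. Then*

$$V_T\le\mathbb E\big[\psi(S^1_{\tau_1})+\mu(T-\tau_1)\big]+\mathbb P(G^c)\exp(C\log^2T+Cb^2/T).$$

*Proof.* Let $\theta_i$ be the minimum of $\tau_i$ and the first time at which $S^i$ is unsafe. Optional stopping gives

$$V_T=\sum_iw_i(0,0)\le\mathbb E\sum_ip_i(\theta_i,S^i_{\theta_i}).$$

On $G$, the last sum equals $\psi(S^1_{\tau_1})+\mu(T-\tau_1)$ by (4). This expression is nonnegative on the whole probability space.

If $\theta_i>\varepsilon T$, the state at time $\theta_i-1\ge\varepsilon T/2$ was safe, so $\operatorname{dist}(S^i_{\theta_i},\theta_iK)\le b+C$. Lemma 3 therefore applies at time $\theta_i$ in all cases. Since $\sum_ip_i(0,0)=\mu T$, the sum is at most $\exp(C\log^2T+Cb^2/T)$ on $G^c$. ∎

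Only the marginal law of each walk needs to be admissible. By convexity of $\mathcal Z_i$, a step is admissible whenever its distribution lies in $\mathcal Z_i$ conditionally on the walk's history and any additional information.

**Lemma 5.** *Let $S$ have i.i.d. steps with distribution $P$, and let $g\in\mathbb Z^k$ satisfy $|g|\le c\ell$ for a sufficiently small $c$. There is a walk $S'$, admissible for all players and coupled to $S$, such that $S'_\ell=S_\ell+g$ with probability at least $1-e^{-c\ell}$.*

*Proof.* Write $g$ as a sum of at most $C|g|$ differences $x'-x$ with $x,x'\in\Xi$, and process them in turn. The walk $S'$ copies the steps of $S$, with one exception. While $x'-x$ is pending, a step $x$ is replaced by $x'$ with a small fixed probability $\gamma$, and a replacement completes that difference.

The resulting step distribution $P+\gamma P(x)(\delta_{x'}-\delta_x)$ lies in every $\mathcal Z_i$. Each period completes the pending difference with conditional probability at least $\gamma\min_xP(x)$. Hoeffding's inequality gives the claim. ∎

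### A.4. Proof of Theorem 2

Only the upper bound remains to be shown. Let $m_*$ attain (3). For large constants $C_1,C_2,C_3$, chosen in this order, put

$$x=C_1\sqrt T\log T,\qquad\ell=\lceil C_2x\rceil,\qquad\lambda=C_3\ell/T,\qquad m=(1-\lambda)m_*+\lambda m_P.$$

By convexity, $K$ contains a ball of radius $c\lambda$ around $m$.

During the first $T-\ell$ periods, $S^i$ takes i.i.d. steps from an element of $\mathcal Z_i$ with mean $m$. By Hoeffding's maximal inequality, all walks satisfy $|S^i_t-tm|\le x$ throughout these periods, except with probability at most $C\exp(-cC_1^2\log^2T)$.

During the last $\ell$ periods, $S^1$ uses $P$. If the preceding event occurred, the other walks use Lemma 5 to end at $S^1_T$. The lemma applies for large $C_2$, since the gaps are at most $2x$. If the event did not occur, they use $P$.

When both stages succeed, $|S^i_t-tm|\le C\ell$ for all $t$. For large $C_3$, this implies $S^i_t\in tK$ for all $t\ge\varepsilon T/2$. Apply Lemma 4 with $b=0$ and $\tau_i=T$. Its error term tends to zero if $C_1$ is large, so

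$$V_T\le\psi(m)T+d\ell+o(1)\le a_*T+d(C_3+1)\ell+o(1).\qquad∎$$

### A.5. Proof of Theorem 1

Now $k=1$. We use the local large deviation theorem (Petrov 1965; Borovkov 2013, Section 9.3). Let $q$ have support $\Xi$. Its Cramér rate function $\Phi_q$ is smooth on $(0,d)$, satisfies $\Phi_q''>0$, and vanishes together with $\Phi_q'$ at the mean of $q$. As $H\to\infty$, uniformly over integers $y$ with $y/H$ in a compact subset of $(0,d)$,

$$q^{*H}(y)=(1+o(1))\sqrt{\frac{\Phi_q''(y/H)}{2\pi H}}\;e^{-H\Phi_q(y/H)}. \tag{8}$$

The next lemma uses a Doob $h$-transform to let one player imitate another player's distribution of total profit.

**Lemma 6.** *Let $q$ have support $\Xi$, and let $\bar q$ be an interior point of $\mathcal Z_j$ with the same mean $m$. There is a $\kappa_0>0$ such that, for all large $H$, player $j$ has an admissible law under which the distribution of $S_H$ is within total variation distance $e^{-\kappa_0H}$ of $q^{*H}$.*

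*Proof.* Choose $\eta>0$ such that every distribution within a factor $e^{\pm\eta d}$ of $\bar q$ lies in $\mathcal Z_j$. Let $\{y_-,\dots,y_+\}$ be the window of integers within distance $\omega H$ of $mH$. For a small fixed $\omega>0$ and large $H$, (8) shows that consecutive values of $q^{*H}$ on this window have ratios within $e^{\pm\eta/2}$. The same holds for $\bar q^{*H}$.

Define $g=q^{*H}/\bar q^{*H}$ on the window, and extend it by its boundary values. Then $\log g$ is $\eta$-Lipschitz on $\mathbb Z$. So is the logarithm of $g_t(s)=\mathbb E_{\bar q}\,g(s+S_{H-t})$. Since $g_t(s)$ is an average of the values $g_{t+1}(s+x)$ over $x\in\Xi$, the step distributions

$$x\longmapsto\bar q(x)\,\frac{g_{t+1}(s+x)}{g_t(s)}$$

lie in $\mathcal Z_j$. The ratios telescope along a path. The resulting distribution of $S_H$ is therefore proportional to the measure $g\,\bar q^{*H}$, which agrees with $q^{*H}$ on the window.

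Outside the window, $q^{*H}$ has exponentially small mass. The mass of $g\,\bar q^{*H}$ above the window is

$$q^{*H}(y_+)\,\frac{\mathbb P_{\bar q}(S_H>y_+)}{\bar q^{*H}(y_+)}\le C\sqrt H\,q^{*H}(y_+),$$

by Chernoff's bound and (8). This is exponentially small, and the same argument applies below the window. Normalizing proves the lemma. ∎

*Proof of part 1.* Let $I=\{1\}$, and fix a small $\beta>0$ to be chosen below. Divide the horizon into blocks with lengths between $\beta T/(3d)$ and $\beta T/d$.

Let $S^1$ have i.i.d. steps with distribution $q_1$. For $j\ne1$, let $S^j$ follow, independently in each block, the law of Lemma 6 with $q=q_1$ and $\bar q=\bar q_j$. Couple each of its block sums maximally with that of $S^1$. With a common $\kappa_0$ for all $j$, all block sums agree except with probability at most

$$(3dn/\beta)\exp\big(-\kappa_0\beta T/(3d)\big).$$

Let $\tau_i$ be the first block end at which $|S^i_t-at|>\beta T$, or $T$ if there is none. Within a block, $S^i_t-at$ changes by at most $\beta T$. Since $a\in K$, all states up to $\tau_i$ are $2\beta T$-safe. Agreement of the block sums therefore implies the event $G$ of Lemma 4. For $\beta\le\gamma_1/4$, the error term in that lemma is at most

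$$(3dn/\beta)\exp\big(C\log^2T+4C\beta^2T-\kappa_0\beta T/(3d)\big).$$

Here $C$ and $\kappa_0$ do not depend on $\beta$, so the error is exponentially small once $\beta$ is small enough. By optional stopping and Hoeffding's maximal inequality, the main term is

$$aT+(\mu-a)\,\mathbb E(T-\tau_1)\le aT+2dTe^{-2\beta^2T/d^2}.$$

This proves the upper bound.

The bound $V_T\ge aT$ is in Proposition 1. For the sharper lower bound, give player $j$ the call $(M-dT+1)^+=\mathbf 1_{\{M=dT\}}$ and player $1$ the rest. Both shares are nondecreasing, so (2) gives the total $aT+q_j(d)^T-q_1(d)^T$. ∎

*Proof of part 2.* If $\sigma_{\max}=\sigma_{\min}$, an affine contract gives the lower bound. Otherwise, give $(M-aT)^+$ to a player $i\in I$ with $\sigma_i=\sigma_{\max}$, and the rest to a player $j\in I$ with $\sigma_j=\sigma_{\min}$. By (2), the total acceptability is

$$aT+\mathbb E_{q_i}(M-aT)^+-\mathbb E_{q_j}(M-aT)^+.$$

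The central limit theorem and uniform integrability give the stated expansion.

For the upper bound, put $L=\lfloor T^{0.65}\rfloor$, $\ell=\lfloor T^{0.45}\rfloor$ and $t_1=T-L-\ell$. We construct the walks in three phases and write $D^i_t=S^i_t-at$.

*Phase 1: the first $t_1$ periods.* Walk $i$ uses $\bar q_i$ when $D^i_t\ge-T^{0.55}$, and $P$ otherwise. Generate it from two independent i.i.d. sequences indexed by time, with distributions $\bar q_i$ and $P$. By Hoeffding's inequality, $\mu>a$ and a union bound, the following hold on every time interval, except with probability at most $\exp(-cT^{0.2})$:

- The sum of the first sequence exceeds its mean by at most $T^{0.6}$.
- The sum of the second sequence is at least $a$ times the interval's length, minus $T^{0.55}/2$.

Every run of $\bar q_i$-steps starts with $D^i_t\le0$, and every run of $P$-steps starts with $D^i_t\ge-T^{0.55}-d$. Hence, outside the exceptional events,

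$$-2T^{0.55}\le D^i_t\le T^{0.6}\qquad\text{for all }i\text{ and }t\le t_1. \tag{9}$$

The walk uses $P$ at all only with probability at most $\exp(-cT^{0.1})$, and $|D^i_t|\le dT$ always. For $i\in I$, the variable $D^i_{t_1}/\sqrt T$ therefore converges in distribution to $N(0,\sigma_i^2)$ and has bounded second moments. Its quantile function thus converges in $L^1(0,1)$.

Realize the variables $D^i_{t_1}$, $i\in I$, as quantile functions of one uniform variable, and fill in the paths from their conditional laws. Generate the other walks independently. With $Y=\max_{i\in I}D^i_{t_1}$ and a standard normal $Z$,

$$\frac{\mathbb EY}{\sqrt T}\longrightarrow\mathbb E\max_{i\in I}\sigma_iZ=\frac{\sigma_{\max}-\sigma_{\min}}{\sqrt{2\pi}}. \tag{10}$$

If (9) fails, or if the next phase fails, all walks use $P$ for the remaining periods.

*Phase 2: the next $L$ periods.* Conditionally on Phase 1, walk $i$ takes i.i.d. steps from the distribution on the segment from $q_i$ to $P$ whose mean is

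$$a+(Y-D^i_{t_1})/L.$$

This distribution exists for large $T$. Indeed, the added term is $O(T^{-0.05})$ by (9), it is nonnegative for $i\in I$, and $a_i<a$ for $i\notin I$. By Hoeffding's maximal inequality, every $D^i_t$ stays within $T^{0.425}$ of the straight line from $D^i_{t_1}$ to $Y$, except with probability at most $\exp(-cT^{0.2})$.

*Phase 3: the last $\ell$ periods.* The walks now differ by at most $2T^{0.425}=o(\ell)$. Walk $1$ uses $P$, and the others use Lemma 5 to end at $S^1_T$.

Each walk has an admissible law, and all three phases succeed except with probability at most $\exp(-cT^{0.2})$. When they succeed, the walks end at a common point $aT+Y+O(T^{0.45})$, and $-3T^{0.55}\le D^i_t\le2T^{0.6}$ throughout. Since $[a,\mu]\subseteq K$, all visited states are then $b$-safe for $b=3T^{0.55}$. Lemma 4 with $\tau_i=T$ gives

$$V_T\le aT+\mathbb EY+O(T^{0.45})+\exp(CT^{0.1}-cT^{0.2}).$$

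Together with (10), this completes the proof. ∎

### A.6. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The lower bound is Proposition 1(3). For the example, let $B$ be a large integer and put $\alpha_j=B^{j-n-1}$ for $j=1,\dots,n+1$. Define the profit levels and their probabilities by

$$x_0=0,\qquad x_j=x_{j-1}+B^{j-1},\qquad P(\xi<x_j)=\alpha_j\qquad(j=1,\dots,n).$$

With $\beta_i=B^{1-i}/2$, let

$$\mathcal A_i=\beta_i\,\mathrm{AVaR}_{\alpha_{i+1}}+B^{-n}\,\mathbb E+(1-\beta_i-B^{-n})\,\mathrm{AVaR}_{\alpha_1}.$$

Assumption 1 holds. Player $i$ values the layer between $x_{j-1}$ and $x_j$ at

$$B^{j-1}h_i(1-\alpha_j)=\tfrac12B^{j-i}(1-B^{j-i-1})^++O(1/B).$$

As $B\to\infty$, this tends to $1/2$ if $j=i$ and to $0$ otherwise. Thus $a\to1/2$ and $z\to n/2$. Fix $B$ with $a/z<1/n+\eta$. By Theorem 1, $V_T/(zT)\to a/z$. ∎

*Proof of Corollary 2.* Using an optimal terminal contract for the profit of each reporting interval attains $\sum_jV_{t_j-t_{j-1}}$.

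Conversely, condition on the history up to $t_{J-1}$. After the accumulated profit is subtracted from one player's share, the shares form a terminal contract for the last interval. The conditional acceptabilities therefore sum to at most the accumulated profit plus $V_{t_J-t_{J-1}}$. They depend only on the first $J-1$ reports. Monotonicity, translation invariance and induction on $J$ give the matching upper bound.

For integer profits, Theorem 1 gives $V_\ell\le a\ell+C\sqrt\ell$ for all $\ell\ge1$, and $V_\ell\le a\ell+C$ if $|I|=1$. Summing over the intervals, with the Cauchy–Schwarz inequality in the first case, proves both bounds. ∎
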